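# A SHORT PROOF OF THE DECISION RULE BOUNDS FOR TWO-STAGE STOCHASTIC BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bilevel programs in which a binary decision of the leader is followed by a linear program with a fixed constraint matrix. The remaining second-stage data are linear in a random vector whose second-order moment matrix is finite and positive definite. Yanıkoğlu and Kuhn bounded the pessimistic problem from above and the optimistic problem from below by explicit mixed-integer linear programs. We deduce both bounds from one inequality, which follows by averaging two decisions of the follower. The upper bound needs no duality theorem and holds for every positive big-M constant. The lower bound needs one application of Farkas' lemma and holds for every sufficiently large big-M constant. Neither proof requires measurable selections, relatively complete recourse or a bounded feasible set for the follower.

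**Key words.** bilevel programming, stochastic programming, decision rules, Farkas' lemma

## 1. Introduction.

In a two-stage stochastic bilevel program, a *leader* commits to a decision $x$ from a non-empty set $\mathcal X\subseteq\{0,1\}^d$ before a random vector $\xi\in\mathbb R^k$ with distribution $\mathbb P$ is observed. Knowing both $x$ and $\xi$, a *follower* then solves the linear program

$$\min_{y'\in\mathbb R^n}\ \{c(\xi)^\top y' : Ay'\le b_x(\xi)\}, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$. Let $\mathcal L^2_n$ be the space of square-integrable Borel functions from $\mathbb R^k$ to $\mathbb R^n$. We call $y\in\mathcal L^2_n$ an *optimal policy* for $x$ if $y(\xi)$ solves (1.1) almost surely, and we write $\mathcal Y(x)$ for the set of these policies. The leader pays $q^\top x$ at once and $v(\xi)^\top y(\xi)$ later. If the follower breaks ties in the leader's favor, she faces the *optimistic* problem

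$$\min_{x\in\mathcal X}\ \inf_{y\in\mathcal Y(x)}\ q^\top x+\mathbb E[v(\xi)^\top y(\xi)]. \tag{$\mathcal O$}$$

If he breaks them against her, she faces the *pessimistic* problem

$$\min_{x\in\mathcal X}\ \sup_{y\in\mathcal Y(x)}\ q^\top x+\mathbb E[v(\xi)^\top y(\xi)]. \tag{$\mathcal P$}$$

The main result of Yanıkoğlu and Kuhn [8, Theorems 4.1 and 4.3] is that an explicit mixed-integer linear program (MILP) $\mathcal P^u$ bounds $\mathcal P$ from above, and that a second MILP $\mathcal O^l$ bounds $\mathcal O$ from below. They assume linear data, a finite and positive definite second-order moment matrix, and an almost surely non-empty and bounded feasible set in (1.1).

Their work builds on the linear decision rules of Ben-Tal et al. [2] and on the primal and dual approximations of Kuhn, Wiesemann and Georghiou [5]. Goyal, Zhang and He [4] later obtained semidefinite and copositive upper bounds for a distributionally robust variant of $\mathcal P$. For deterministic pessimistic problems, Zeng [9] replaces the follower's optimality by a comparison with a second feasible decision. Stein and Zemkoho [7] obtain a single-level reformulation by dualizing the maximization over the follower's solutions. A survey of bilevel optimization under uncertainty is given in [1].

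The proofs in [8] are the only proofs of the two MILP bounds known to us. Both begin by interchanging minimization and expectation, which requires the construction of a measurable optimal policy. The upper bound then passes through a dual problem in function space, a change of variables whose degenerate case uses boundedness, and a robust counterpart. The lower bound invokes both approximation results of [5], followed by strong duality for a linear program whose dual feasibility is attributed to the recourse assumption.

In this paper we prove the same bounds, for the same MILPs, without these intermediate problems. We keep the assumptions on linearity and moments and drop the one on the follower's feasible set. The argument rests on the following observation. If $y$ minimizes $c^\top y$ subject to $Ay\le b$, and if $Au\le\lambda b$ for some $\lambda\ge0$, then $(y+u)/(1+\lambda)$ is feasible, and therefore

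$$\lambda\,c^\top y\le c^\top u. \tag{1.2}$$

The constraints of $\mathcal P^u$ supply such a pair $(u,\lambda)$, and (1.2) gives the upper bound directly. A Farkas certificate against the existence of the multipliers needed in $\mathcal O^l$ would supply such a pair too, but would violate (1.2) in expectation. This gives the lower bound.

Inequality (1.2) is familiar from textbook derivations of linear programming duality, where the cases $\lambda=0$ and $\lambda>0$ are usually separated. The two MILPs and the roles of their multipliers are due to [8]. The passage from a policy to its moments in Theorem 4.2 comes from [5], and the linearization of products with binary variables goes back at least to [3]. Our contribution is to reduce both bounds to (1.2). Farkas' lemma is the only result that we import to prove them.

Section 2 states the assumptions. Section 3 proves two facts about the follower's problem, and Section 4 derives the bounds.

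**Notation.** We write $\mathbf e$ for the all-ones vector, $\mathbf e_1$ for the first unit vector and $\mathrm{Tr}$ for the trace. Inequalities between matrices are entrywise. The optimal value of a problem is denoted by $\mathrm{val}(\cdot)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

## 2. Preliminary Results and Assumptions.

The next two assumptions are in force throughout. They are implied by Assumptions 1 and 2 of [8].

**Assumption 1 (Linearity).** *There are matrices $C,V\in\mathbb R^{n\times k}$ and $B_1,\dots,B_d\in\mathbb R^{m\times k}$ such that $c(\xi)=C\xi$, $v(\xi)=V\xi$ and $b_x(\xi)=B_x\xi$, where $B_x=\sum_{i=1}^d x_iB_i$. Almost surely, $\xi_1=1$ and $W\xi\ge h$, for given $W\in\mathbb R^{\ell\times k}$ and $h\in\mathbb R^\ell$.*

**Assumption 2 (Second-Order Moments).** *The vector $\xi$ is square-integrable, and $\Omega=\mathbb E[\xi\xi^\top]$ is positive definite.*

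We abbreviate $\overline W=W-h\mathbf e_1^\top$, so that $\overline W\xi=W\xi-h\ge0$ almost surely.

All expectations below are finite by the Cauchy–Schwarz inequality. For $f\in\mathcal L^2_r$ and $F,G\in\mathbb R^{r\times k}$, taking expectations in $(G\xi)^\top f(\xi)=\mathrm{Tr}(G^\top f(\xi)\xi^\top)$ shows that

$$\mathbb E[f(\xi)\xi^\top]=F\Omega\quad\Longrightarrow\quad\mathbb E[(G\xi)^\top f(\xi)]=\mathrm{Tr}(\Omega G^\top F). \tag{2.1}$$

The premise holds in particular for $f(\xi)=F\xi$.

We use Farkas' lemma in the following finite-dimensional form; see [6, § 7.3].

**Lemma 2.1 (Farkas).** *If a finite real linear system $Dw=a$, $Hw\le g$ has no solution $w$, then there are vectors $u$ and $\mu\ge0$ with $D^\top u+H^\top\mu=0$ and $a^\top u+g^\top\mu<0$.*

## 3. Decision Rule Bounds for the Follower's Problem.

In this section we fix $x\in\mathcal X$ with $\mathcal Y(x)\ne\emptyset$. Any two optimal policies cost the follower the same amount almost surely. Hence the real number

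$$z^*(x)=\mathbb E[c(\xi)^\top y(\xi)],\qquad y\in\mathcal Y(x),$$

does not depend on the choice of $y$.

### 3.1. Primal Bound.

We first record (1.2) in expectation.

**Proposition 3.1.** *If $\lambda\ge0$ and $U\in\mathbb R^{n\times k}$ satisfy $AU\xi\le\lambda b_x(\xi)$ almost surely, then*

$$\lambda z^*(x)\le\mathrm{Tr}(\Omega C^\top U).$$

*Proof.* Let $y\in\mathcal Y(x)$. Almost surely, $(y(\xi)+U\xi)/(1+\lambda)$ is feasible in (1.1) and $y(\xi)$ is optimal, so

$$(1+\lambda)\,c(\xi)^\top y(\xi)\le c(\xi)^\top y(\xi)+c(\xi)^\top U\xi.$$

Subtract $c(\xi)^\top y(\xi)$ from both sides, take expectations and apply (2.1). ∎

### 3.2. Dual Certificate.

Farkas' lemma turns this inequality into a matrix of multipliers.

**Proposition 3.2.** *There is a matrix $P_x\in\mathbb R^{m\times k}$ with*

$$A^\top P_x=C,\qquad \overline W\Omega P_x^\top\le0,\qquad \mathrm{Tr}(\Omega B_x^\top P_x)\ge z^*(x).$$

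*Proof.* It suffices to find $Q\in\mathbb R^{m\times k}$ with

$$A^\top Q=C\Omega,\qquad Q\overline W^\top\le0,\qquad -\mathrm{Tr}(B_x^\top Q)\le-z^*(x),$$

and to set $P_x=Q\Omega^{-1}$. If there is no such $Q$, then Lemma 2.1 yields multipliers $U\in\mathbb R^{n\times k}$, $\Lambda\in\mathbb R_+^{m\times\ell}$ and $\lambda\ge0$ for these three conditions such that

$$AU+\Lambda\overline W=\lambda B_x\qquad\text{and}\qquad\mathrm{Tr}(\Omega C^\top U)<\lambda z^*(x).$$

As $\Lambda\overline W\xi\ge0$ almost surely, the equation gives $AU\xi\le\lambda b_x(\xi)$ almost surely. The strict inequality then contradicts Proposition 3.1. ∎

## 4. Decision Rule Bounds for Bilevel Programs.

We begin with the upper bound, which is [8, Theorem 4.1]. The continuous variables of the MILP are $\lambda\in\mathbb R$, $Y\in\mathbb R^{n\times k}$, $\Lambda,\Gamma\in\mathbb R^{m\times\ell}$ and $\beta,\gamma\in\mathbb R^d$.

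**Theorem 4.1.** *Under Assumptions 1 and 2, we have $\mathrm{val}(\mathcal P)\le\mathrm{val}(\mathcal P^u)$ for every $M>0$, where $\mathcal P^u$ is the MILP*

$$
\begin{array}{cl}
\min\limits_{x\in\mathcal X,\,\lambda,\,Y,\,\Lambda,\,\Gamma,\,\beta,\,\gamma} & q^\top x+\mathbf e^\top\gamma+\mathrm{Tr}(\Omega C^\top Y)\\
\text{s.t.} & A^\top\Gamma W+\lambda C=V,\quad \Gamma h\ge0,\quad \Gamma\ge0,\quad \lambda\ge0\\
& AY+\Lambda W=\sum_{i=1}^d B_i\beta_i,\quad \Lambda h\ge0,\quad \Lambda\ge0\\
& \left.\begin{array}{l}
\beta_i\le Mx_i,\quad \beta_i\ge\lambda-M(1-x_i),\quad 0\le\beta_i\le\lambda\\
|\gamma_i-\mathrm{Tr}(\Omega B_i^\top\Gamma W)|\le M(1-x_i),\quad |\gamma_i|\le Mx_i
\end{array}\right\}\ \forall i=1,\dots,d.
\end{array}
\tag{$\mathcal P^u$}
$$

*More precisely, the objective value of any feasible point is at least $q^\top x+\mathbb E[v(\xi)^\top y(\xi)]$ for every $y\in\mathcal Y(x)$.*

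*Proof.* Fix a feasible point and any $y\in\mathcal Y(x)$. Whether $x_i=0$ or $x_i=1$, the constraints indexed by $i$ force $\beta_i=\lambda x_i$ and $\gamma_i=x_i\mathrm{Tr}(\Omega B_i^\top\Gamma W)$. Thus

$$AY+\Lambda W=\lambda B_x\qquad\text{and}\qquad\mathbf e^\top\gamma=\mathrm{Tr}(\Omega B_x^\top\Gamma W).$$

Almost surely $\Lambda W\xi\ge\Lambda h\ge0$, so $AY\xi\le\lambda b_x(\xi)$, and Proposition 3.1 applies with $U=Y$. Likewise, $p(\xi)=\Gamma W\xi\ge\Gamma h\ge0$ almost surely. The first constraint gives $v(\xi)=A^\top p(\xi)+\lambda c(\xi)$, and hence

$$
\begin{aligned}
\mathbb E[v(\xi)^\top y(\xi)]&=\mathbb E[p(\xi)^\top Ay(\xi)]+\lambda z^*(x)\\
&\le\mathbb E[p(\xi)^\top b_x(\xi)]+\mathrm{Tr}(\Omega C^\top Y)\\
&=\mathbf e^\top\gamma+\mathrm{Tr}(\Omega C^\top Y),
\end{aligned}
$$

where the last step uses (2.1). Now add $q^\top x$, take the supremum over $y\in\mathcal Y(x)$, and take the infimum over the feasible points of $\mathcal P^u$. ∎

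We turn to the lower bound, which is [8, Theorem 4.3]. Here the continuous variables are $Y\in\mathbb R^{n\times k}$, $S,P\in\mathbb R^{m\times k}$ and $\beta\in\mathbb R^d$.

**Theorem 4.2.** *Under Assumptions 1 and 2, there is a finite $M_0$ such that $\mathrm{val}(\mathcal O^l)\le\mathrm{val}(\mathcal O)$ for every $M\ge M_0$, where $\mathcal O^l$ is the MILP*

$$
\begin{array}{cl}
\min\limits_{x\in\mathcal X,\,Y,\,S,\,P,\,\beta} & q^\top x+\mathrm{Tr}(\Omega V^\top Y)\\
\text{s.t.} & \mathrm{Tr}(\Omega C^\top Y)\le\mathbf e^\top\beta\\
& AY+S=B_x,\quad \overline W\Omega S^\top\ge0\\
& A^\top P=C,\quad \overline W\Omega P^\top\le0\\
& |\beta_i-\mathrm{Tr}(\Omega B_i^\top P)|\le M(1-x_i),\quad |\beta_i|\le Mx_i\quad\forall i=1,\dots,d.
\end{array}
\tag{$\mathcal O^l$}
$$

*Proof.* If every $\mathcal Y(x)$ is empty, then $\mathrm{val}(\mathcal O)=+\infty$ and there is nothing to prove. Otherwise, fix a matrix $P_x$ as in Proposition 3.2 for each of the finitely many $x\in\mathcal X$ with $\mathcal Y(x)\neq\emptyset$. Let $M_0$ be the maximum of $|\mathrm{Tr}(\Omega B_i^\top P_x)|$ over these $x$ and all $i$, and let $M\ge M_0$.

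Given $x\in\mathcal X$ and $y\in\mathcal Y(x)$, set

$$Y=\mathbb E[y(\xi)\xi^\top]\,\Omega^{-1},\qquad S=B_x-AY,\qquad P=P_x,\qquad\beta_i=x_i\mathrm{Tr}(\Omega B_i^\top P_x).$$

We check the four rows of constraints. The first holds because (2.1) and Proposition 3.2 give

$$\mathrm{Tr}(\Omega C^\top Y)=z^*(x)\le\mathrm{Tr}(\Omega B_x^\top P_x)=\mathbf e^\top\beta.$$

In the second row, the equation is the definition of $S$. It implies $S\Omega=\mathbb E[(b_x(\xi)-Ay(\xi))\xi^\top]$, and so

$$\overline W\Omega S^\top=\mathbb E\big[(\overline W\xi)\,(b_x(\xi)-Ay(\xi))^\top\big]\ge0,$$

since both factors are almost surely non-negative. The third row holds by Proposition 3.2. The fourth holds because $x$ is binary and $M\ge M_0$.

By (2.1), this feasible point has objective value $q^\top x+\mathbb E[v(\xi)^\top y(\xi)]$. Taking the infimum over $x$ and $y$ completes the proof. ∎

**Remark 1.** In [8], $M$ is a constant for which the linearization is exact. In that case $\mathcal O^l$ has the same optimal value as the bilinear problem whose fourth row reads $\beta_i=x_i\mathrm{Tr}(\Omega B_i^\top P)$. The point constructed above is feasible in this bilinear problem. The lower bound therefore also holds for every such $M$.

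**Remark 2.** Theorem 4.2 contains strong linear programming duality as a special case, which explains the appeal to Farkas' lemma. Take $d=k=1$, $\mathcal X=\{1\}$, $\xi\equiv1$, $W=(1,-1,1)^\top$ and $h=(1,-1,0)^\top$, and suppose that (1.1) is solvable. The theorem then yields $Y$ and $P$ with

$$AY\le B_1,\qquad A^\top P=C,\qquad P\le0,\qquad C^\top Y\le\beta_1=B_1^\top P.$$

By weak duality, these conditions force $\beta_1=z^*(1)$. Hence $\mathcal O^l$ is infeasible for $M<|z^*(1)|$, and the threshold $M_0$ cannot be omitted.

This completes the proof of both bounds. The recourse assumption of [8] enters only when we join them into one chain, because $\mathrm{val}(\mathcal O)\le\mathrm{val}(\mathcal P)$ can fail if some $\mathcal Y(x)$ is empty.

**Corollary 4.3.** *Suppose that Assumptions 1 and 2 hold and that the feasible set of (1.1) is almost surely non-empty and bounded for each $x\in\mathcal X$. Then, for all sufficiently large $M$,*

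$$\mathrm{val}(\mathcal O^l)\le\mathrm{val}(\mathcal O)\le\mathrm{val}(\mathcal P)\le\mathrm{val}(\mathcal P^u).$$

*Proof.* By Theorems 4.1 and 4.2, it suffices to show that $\mathcal Y(x)\neq\emptyset$ for each $x$. We use basic solutions, as in [8, Proposition 2.1]. Each set $I$ of $n$ linearly independent rows of $A$ defines a basic solution $A_I^{-1}(B_x\xi)_I$, which is linear in $\xi$. Order these sets once and for all. Let $y(\xi)$ be the first of the cheapest feasible basic solutions, or $0$ if none is feasible.

This choice is determined by finitely many polynomial inequalities in $\xi$, so $y$ is Borel measurable. Moreover, $\|y(\xi)\|$ is at most a constant multiple of $\|\xi\|$, so $y\in\mathcal L^2_n$. A linear function attains its minimum over a non-empty polytope at a vertex, and thus $y\in\mathcal Y(x)$. ∎

## 5. Conclusion.

For linear data with a finite and positive definite second-order moment matrix, both decision rule bounds of Yanıkoğlu and Kuhn follow from comparing an optimal response $y$ with the feasible point $(y+u)/(1+\lambda)$. The comparison gives the upper bound directly. Together with Farkas' lemma and a passage to moments, it gives the lower bound for sufficiently large $M$. The reformulations in [8] explain how the two MILPs are found, but they are not needed to prove that the bounds are valid.
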